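# A necessary and sufficient condition for simultaneous orthogonal matching pursuit with exchangeable measurement matrices and Gaussian signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for simultaneous orthogonal matching pursuit (SOMP) with different measurement matrices rest on isometry or incoherence conditions. This paper shows that no such condition is needed when the matrices are independent with exchangeable columns, the nonzero coefficients are independent centered Gaussians, and the noise is white Gaussian. For identically distributed sensors with finite second moments, SOMP recovers a support of size $K$ in $K$ iterations, with probability tending to one as the number of sensors grows, if and only if an explicit quantity $\Delta$ is positive. This holds at every noise level. In particular, independently permuted copies of any matrix of rank at least $K\ge2$ with at least $K+2$ columns suffice. For bounded columns, the number of sensors needed is polynomial in $1/\Delta$, and we give a lower bound in terms of $\Delta$ for every decoder that tolerates unbounded dynamic range in noise. For permuted unit-norm tight frames with $n\ge 2K$ columns, equal variances and no noise, $O(K)$ measurements at each of $O(\sqrt K\log n)$ sensors suffice.

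*Keywords:* Compressed sensing; Simultaneous orthogonal matching pursuit; Multiple measurement vectors; Exchangeability

## 1. Introduction

In the multiple measurement vectors (MMV) problem with different matrices, $L$ sensors observe

$$\mathbf y_\ell=\mathbf A_\ell\mathbf x_\ell+\mathbf e_\ell,\qquad \ell\in\Pi:=\{1,\dots,L\},\tag{1}$$

where $\mathbf A_\ell\in\mathbb R^{m\times n}$ and $\mathbf e_\ell$ is noise. The signals share a support $\Gamma$ of size $K<n$, which is to be found.

The case of a common matrix is well studied. Tropp et al. [1] introduced simultaneous orthogonal matching pursuit (SOMP). Chen and Huo [2] gave worst-case guarantees, and Gribonval et al. [3] gave average-case guarantees under isometry and incoherence conditions. Subspace methods [4,5] can dispense with such conditions, but to do so they need a common matrix and a signal matrix of rank $K$.

Different matrices arise when the sensors generate their matrices independently. Baron et al. [6] conjectured that, with Gaussian matrices, $K+1$ measurements per sensor suffice for their version of SOMP as $L\to\infty$. Park et al. [7] proved the corresponding statement for an exhaustive-search decoder. Ramesh et al. [8] analyzed a one-step estimator for Gaussian matrices and coefficients of bounded dynamic range.

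For general matrices, the usual tool is the restricted isometry property (RIP), with constant $\delta_{K+1}$. Following Xu et al. [9], Li, Ma and Fu [10] proved that noiseless SOMP succeeds for all signals if every $\mathbf A_\ell$ satisfies

$$\delta_{K+1}<\frac1{\sqrt{LK+1}}.\tag{2}$$

They also showed that it can fail at $\delta_{K+1}=1/\sqrt{K+1}$. Condition (2) becomes stricter with each added sensor.

The work closest to ours is that of Heckel and Bölcskei [11]. For sub-Gaussian coefficients and the $\ell_2$ version of SOMP, they require a local isometry condition on every matrix, together with an inequality averaged over the sensors. They also proposed using independently permuted copies of one matrix, provided that this matrix is good on average over supports.

This leaves the question of how good the matrices really have to be once they are generated independently. We answer it for Gaussian coefficients, white Gaussian noise and matrices with exchangeable columns. This class includes i.i.d. columns with any law, and any fixed matrix whose columns are permuted at random. The answer is governed by one number $\Delta$, defined in (5).

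- For i.i.d. sensors with finite second moments, SOMP succeeds as $L\to\infty$ if and only if $\Delta>0$ (Theorem 1). Apart from two boundary cases, rank $K$ is enough for this (Corollary 1). The statement conjectured in [6], for Gaussian coefficients, is a special case.
- For columns of norm at most one, the number of sensors that SOMP needs is polynomial in $1/\Delta$. In noise, every decoder that tolerates unbounded dynamic range needs a number of order at least $1/\Delta$ (Theorem 2).
- For permuted unit-norm tight frames with equal variances and no noise, $m=O(K)$ and $L=O(\sqrt K\log n)$ suffice, whatever the coherence. Clipping the correlations reduces $L$ to $O(\log n)$ (Theorem 3).

Unlike (2), these guarantees hold with high probability for each fixed support, and not for all signals at once. The main new tool is a comparison inequality for exchangeable vectors (Lemma 2). We borrow the union bound over subsets of $\Gamma$ from [3] and the oracle run from Tropp and Gilbert [12].

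Section 2 sets up the model, Section 3 states and discusses the results, and Section 4 concludes. The proofs are collected in Section 5.

We use the following notation. Put $\Omega=\{1,\dots,n\}$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. The $i$th column of $\mathbf A_\ell$ is $\mathbf a_{\ell,i}$, and $\mathbf A_{\ell,\Lambda}$ consists of the columns indexed by $\Lambda$. The orthogonal projector onto the complement of their span is $\mathcal P^\perp_{\ell,\Lambda}$. We drop $\ell$ when only one sensor is considered. The letters $c,C$ denote positive absolute constants, and $\eta\in(0,1)$.

## 2. Problem formulation

We study the algorithm of [9,10], with ties broken at random.

> **Algorithm 1 (SOMP).**
> **Input:** $\{\mathbf y_\ell\}$, $\{\mathbf A_\ell\}$, $K$. Set $\Lambda^0=\emptyset$.
> For $k=1,\dots,K$:
> - Match: $\mathbf z_\ell=\mathbf A_\ell'\mathcal P^\perp_{\ell,\Lambda^{k-1}}\mathbf y_\ell$ for $\ell\in\Pi$.
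> - Identify: choose $i^k$ uniformly among the maximizers of $\sum_\ell|\mathbf z_\ell(i)|$.
> - Merge: $\Lambda^k=\Lambda^{k-1}\cup\{i^k\}$.
>
> **Output:** $\Lambda^K$ and the least squares estimates on $\Lambda^K$.

SOMP *succeeds* if $\Lambda^K=\Gamma$. We make two assumptions.

**(A1)** The matrices $\mathbf A_\ell$ are independent. The law of each is invariant under permutations of its columns.

**(A2)** The coefficients $\mathbf x_\ell(i)$, $i\in\Gamma$, are $N(0,w_{\ell,i})$ with $w_{\ell,i}>0$. The noise is $\mathbf e_\ell\sim N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma\ge0$. All these variables are independent of one another and of the matrices.

Fix $\Lambda\subsetneq\Gamma$, and put $S=\Gamma\setminus\Lambda$, $s=|S|$ and $\mathbf v_{\ell,i}=\mathcal P^\perp_{\ell,\Lambda}\mathbf a_{\ell,i}$. When the current estimate is $\Lambda$, the match step returns

$$\mathbf z^\Lambda_\ell(i)=\sum_{k\in S}\mathbf x_\ell(k)\langle\mathbf v_{\ell,i},\mathbf v_{\ell,k}\rangle+\langle\mathbf v_{\ell,i},\mathbf e_\ell\rangle .\tag{3}$$

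This vanishes for $i\in\Lambda$. Hence SOMP succeeds whenever

$$\sum_{\ell\in\Pi}X_\ell^{\Lambda,j}>0\quad\text{for all }\Lambda\subsetneq\Gamma,\ j\notin\Gamma,\qquad X_\ell^{\Lambda,j}:=\frac1s\sum_{i\in S}|\mathbf z_\ell^\Lambda(i)|-|\mathbf z_\ell^\Lambda(j)|.\tag{4}$$

For a random matrix $\mathbf A$ with exchangeable columns, let $\mathcal P^\perp$ project out its first $K-1$ columns, and define

$$\Delta(\mathbf A)=\mathbb E\,\big\|\mathcal P^\perp(\mathbf a_K\mathbf a_K'-\mathbf a_{K+1}\mathbf a_{K+1}')\mathcal P^\perp\big\|_F^2\in[0,\infty].\tag{5}$$

Thus $\Delta=0$ only in a degenerate situation: once any $K-1$ columns are projected out, all the other columns agree up to sign, almost surely.

## 3. Analysis of SOMP without RIP

### 3.1. Preliminary

If the correlations were squared, exchangeability would cancel all interference terms in the difference between the mean scores of a correct and an incorrect index. SOMP uses absolute values, so each mean score is the expected square root of a random variance, and the cancellation is lost. The first two lemmas replace it.

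**Lemma 1.** *Let $w_1,\dots,w_s>0$, $W=\sum_iw_i$, $\sigma\ge0$, $0<u\le\rho$ and $H=\sqrt{\sigma^2+\rho^2W}$. For $\mathbf b\in[0,\rho^2]^s$, put $B=\sigma^2+\sum_iw_ib_i$ and*

$$D_i(\mathbf b)=\sqrt{B+w_i(u^2-b_i)}-\sqrt B,\qquad
F_i(\mathbf b)=\begin{cases}D_i(\mathbf b),&b_i\le u^2,\\[2pt]-\,w_i\sqrt{b_i}\,(\sqrt{b_i}-u)/\sqrt B,&b_i>u^2.\end{cases}$$

*If $0\le b_i\le\bar b_i\le\rho^2$ for all $i$, then*

$$\sum_iD_i(\mathbf b)\ \ge\ \sum_iF_i(\bar{\mathbf b})+\frac{u}{2\rho H}\sum_iw_i(\bar b_i-b_i).\tag{6}$$

The proof is in Section 5.1.

**Lemma 2.** *Let $\mathbf v_0,\dots,\mathbf v_s$ be exchangeable random vectors with $\mathbb E\|\mathbf v_0\|^2<\infty$. Let $w_i$, $W$, $\sigma$ be as in Lemma 1, and put $\rho=\max_i\|\mathbf v_i\|$, $H=\sqrt{\sigma^2+\rho^2W}$ and*

$$N_i=\Big(\sigma^2\|\mathbf v_i\|^2+\sum_{k=1}^sw_k\langle\mathbf v_i,\mathbf v_k\rangle^2\Big)^{1/2},\qquad 0\le i\le s.$$

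*Then, reading the fraction as zero when $\rho=0$,*

$$\sum_{i=1}^s(\mathbb EN_i-\mathbb EN_0)\ \ge\ \frac W{16}\,\mathbb E\,\frac{\|\mathbf v_0\mathbf v_0'-\mathbf v_1\mathbf v_1'\|_F^2}{\rho H}.\tag{7}$$

The proof is in Section 5.2. The next lemma applies (7) to one sensor.

**Lemma 3.** *Assume (A1), (A2) and $\mathbb E\|\mathbf a_{\ell,1}\|^2<\infty$. Let $\Lambda\subsetneq\Gamma$, $j\notin\Gamma$ and $W_\ell=\sum_{i\in S}w_{\ell,i}$. If $\Delta(\mathbf A_\ell)>0$, then $\mathbb EX_\ell^{\Lambda,j}>0$. If the columns have norm at most one, then*

$$\mathbb EX_\ell^{\Lambda,j}\ \ge\ \frac{W_\ell\,\Delta(\mathbf A_\ell)}{21\,s\sqrt{W_\ell+\sigma^2}}.\tag{8}$$

The proof is in Section 5.3. The last lemma shows how little is needed for $\Delta>0$. A *unit-norm tight frame* is a matrix $\boldsymbol\Phi\in\mathbb R^{m\times n}$ with unit columns and $\boldsymbol\Phi\boldsymbol\Phi'=(n/m)\mathbf I$. A *permuted copy* of $\boldsymbol\Phi$ has the columns of $\boldsymbol\Phi$ in uniformly random order.

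**Lemma 4.**

*(a) Let $\mathbf A$ be a permuted copy of $\boldsymbol\Phi$. Then $\Delta(\mathbf A)>0$ if $\operatorname{rank}\boldsymbol\Phi>K$. The same holds if $\operatorname{rank}\boldsymbol\Phi=K\ge2$ and $n\ge K+2$.*

*(b) Let $K\ge2$, and let the columns of $\mathbf A$ be i.i.d. with a law that is not concentrated on a subspace of dimension less than $K$. Then $\Delta(\mathbf A)>0$.*

*(c) Let $m\ge K$. Let $\mathbf A$ be a permuted copy of a unit-norm tight frame, or have i.i.d. columns with $\mathbb E\,\mathbf a_1\mathbf a_1'=\mathbf I/m$. Then $\Delta(\mathbf A)\ge2(m-K+1)(m-K)/m^2$.*

The proof is in Section 5.4.

### 3.2. Main results

**Theorem 1.** *Fix $m,n,K$ and $\sigma\ge0$. Let the $\mathbf A_\ell$ be i.i.d. copies of a matrix $\mathbf A$ with exchangeable columns and $\mathbb E\|\mathbf a_1\|^2<\infty$. Let the variance vectors $(w_{\ell,i})_{i\in\Gamma}$ be i.i.d. over $\ell$ (for instance constant), with finite means and independent of the matrices. Assume that (A2) holds conditionally on them.*

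*(i) If $\Delta(\mathbf A)>0$, the probability that SOMP succeeds tends to one as $L\to\infty$.*

*(ii) If $\Delta(\mathbf A)=0$, this probability is at most $1/(n-K+1)$ for every $L$.*

The proof is in Section 5.5. Together with Lemma 4, it gives a rank condition in place of (2).

**Corollary 1.** *In the setting of Theorem 1, let $K\ge2$ and $n\ge K+2$. At every noise level, SOMP succeeds with probability tending to one in each of the following cases.*

1. *The sensors use independently permuted copies of a fixed matrix of rank at least $K$.*
2. *The columns are i.i.d. and are not concentrated on a subspace of dimension less than $K$.*

The next theorem bounds the number of sensors from both sides. The matrices need not have the same law.

**Theorem 2.** *Assume (A1) and (A2), and suppose that all columns have norm at most one. Put $\bar\Delta=L^{-1}\sum_\ell\Delta(\mathbf A_\ell)$, and let $w>0$.*

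*(i) Suppose that there are numbers $w_i\ge w$ and $R\ge1$ with $w_i\le w_{\ell,i}\le Rw_i$ for all $\ell\in\Pi$ and $i\in\Gamma$. SOMP succeeds with probability at least $1-\eta$ if*

$$L\,\bar\Delta^2\ \ge\ C\,R\,\Big(K+\frac{\sigma^2}{w}\Big)^2\Big(K+\log\frac n\eta\Big).\tag{9}$$

*(ii) Let $\sigma>0$ and $n-K+1\ge16$. Suppose that some decoder finds $\Gamma$ with probability at least $1/2$, for every support of size $K$ and all variances $w_{\ell,i}=w_i\ge w$. Then*

$$L\,\bar\Delta\ \ge\ \Big(\frac{\sigma^2}{w}\Big)^2\log(n-K+1).\tag{10}$$

The proof is in Section 5.6. For frames of bounded norm, far fewer sensors are enough.

**Theorem 3.** *Let $n\ge2K$. Let the $\mathbf A_\ell$ be independently permuted copies of fixed matrices $\boldsymbol\Phi_\ell$ with unit columns and $\|\boldsymbol\Phi_\ell\|^2\le\kappa n/m$. Assume (A2) with $w_{\ell,i}=1$. Put $V=K+m\sigma^2$, and suppose that*

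$$m\ \ge\ 2\cdot10^4\,\kappa V.\tag{11}$$

*(i) SOMP succeeds with probability at least $1-\eta$ if $L\ge C\sqrt V\log(n/\eta)$.*

*(ii) If the identification step uses $\min(|\mathbf z_\ell(i)|,1)$ in place of $|\mathbf z_\ell(i)|$, then $L\ge C\log(n/\eta)$ suffices.*

The proof is in Section 5.7. The constants have not been optimized.

### 3.3. Discussion

**Remark 1 (number of measurements).** Let $K\ge2$ and $n\ge K+2$, and suppose that every $m$ columns of $\boldsymbol\Phi$ are linearly independent. If $m<K$, then $\mathcal P^\perp=\mathbf 0$ in (5). Thus SOMP with permuted copies of $\boldsymbol\Phi$ succeeds as $L\to\infty$ exactly when $m\ge K$. In that case, without noise, it also returns every $\mathbf x_\ell$ exactly. A decoder that knows $\Gamma$ needs the same $m$ to do so.

The algorithm in [6] divides each correlation by the column norm. The norms and directions of Gaussian columns are independent, so this only multiplies the variances by independent factors, as Theorem 1 allows. For Gaussian coefficients and $K\ge2$, the statement conjectured in [6] therefore holds already with $m=K$.

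**Remark 2 (comparison with other decoders).** Part (i) of Theorem 2, with $R=1$, covers exactly the signals considered in part (ii). On this class, in noise, SOMP succeeds with enough sensors whenever any decoder does. For fixed $K$ and $\bar\Delta$, the two bounds have the same order in $n$ and in large $\sigma^2/w$. They do not match in $K$ and $\bar\Delta$. The unbounded dynamic range matters in (ii): without it, supports can be found from $m<K$ Gaussian measurements per sensor [8].

**Remark 3 (frames).** Every unit-norm tight frame has $\kappa=1$, including frames with repeated columns, which satisfy no RIP of order two. Without noise, Theorem 3 applies to all of them with $m=O(K)$ and $L=O(\sqrt K\log n)$. For $m=K+1$, Lemma 4(c) and (9) still give a number of sensors that is polynomial in $K$ and $\log n$. For fixed $\sigma>0$, the order $\log n$ in Theorem 3(ii) cannot be improved; see the end of Section 5.6.

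**Remark 4 (the matrices must differ).** Let $K=2$, $\Gamma=\{1,2\}$, $\sigma=0$ and $w_{\ell,i}=1$. Take unit vectors $\mathbf a_1,\mathbf a_2\in\mathbb R^3$ at an angle of $60^\circ$. Let $\mathbf a_3$ be a unit vector close to their bisector but outside their plane.

If all sensors use this matrix, the mean scores in the first iteration are proportional to $\sqrt{5/4}$, $\sqrt{5/4}$ and nearly $\sqrt{3/2}$. SOMP then fails with probability tending to one. With independently permuted copies, it succeeds with probability tending to one, by Lemma 4(a).

**Remark 5 (deterministic signals).** Assumption (A2) cannot simply be dropped. Let the columns be i.i.d., equal to $(1,0)'$ with probability $3/4$ and to $(0,1/2)'$ otherwise. Let $\sigma=0$, and let every signal have the two nonzero entries $1$ and $-1$. Here $\Delta>0$. Yet the mean first score per sensor is $\frac38\cdot\frac58$ for a correct index and $\frac38\cdot\frac{13}{16}$ for an incorrect one.

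Sensors can, however, enforce (A2). Suppose that each multiplies the entries of its signal by independent $N(0,1)$ gains before measuring. Then (A2) holds with $w_{\ell,i}=\mathbf x_\ell(i)^2$. So Theorem 2(i) applies to every fixed ensemble whose entries on $\Gamma$ are all nonzero.

## 4. Conclusion

For Gaussian coefficients, white Gaussian noise and i.i.d. matrices with exchangeable square-integrable columns, the condition $\Delta>0$ is necessary and sufficient for SOMP to succeed with many sensors. It typically reduces to a rank condition, and it involves neither isometry nor coherence.

Two questions remain open. The first is whether random column signs alone give the same conclusion for deterministic signals. The second is whether the factor $\sqrt V$ in Theorem 3(i) is needed.

## 5. Proofs

### 5.1. Proof of Lemma 1

Write $\beta_i=\sqrt{b_i}$, $C_i=B-w_ib_i\ge0$ and $F=\sum_iF_i$.

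We first show that $D_i\ge F_i$. Only the case $\beta_i>u$ needs proof. By the Cauchy–Schwarz inequality,

$$\sqrt{C_i+w_iu^2}\,\sqrt{C_i+w_i\beta_i^2}\ \ge\ C_i+w_iu\beta_i .$$

Hence $D_i\ge(C_i+w_iu\beta_i-B)/\sqrt B=F_i$.

Next we show that $F$ decreases in each coordinate. The function $F$ is continuous on $[0,\rho^2]^s$. Fix all coordinates but $b_k$, and differentiate at a point with $b_k\notin\{0,u^2\}$. There are four cases.

- If $i\ne k$ and $\beta_i\le u$, then $F_i=\sqrt{B+x}-\sqrt B$ with a constant $x\ge0$. So $\partial_kF_i\le0$.
- If $i\ne k$ and $\beta_i>u$, then $\partial_kF_i=w_kw_i\beta_i(\beta_i-u)/(2B^{3/2})$.
- If $i=k$ and $\beta_k<u$, then $\partial_kF_k=-w_k/(2\sqrt B)$.
- If $i=k$ and $\beta_k>u$, then

$$\partial_kF_k=-\frac{w_k}{\sqrt B}\Big(1-\frac u{2\beta_k}\Big)+\frac{w_k^2\beta_k(\beta_k-u)}{2B^{3/2}}\le-\frac{w_k}{2\sqrt B}+\frac{w_k^2\beta_k(\beta_k-u)}{2B^{3/2}}.$$

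Adding these gives

$$\partial_kF\le-\frac{w_k}{2B^{3/2}}\Big[B-\sum_iw_i\beta_i(\beta_i-u)_+\Big]=-\frac{w_k}{2B^{3/2}}\Big[\sigma^2+\sum_iw_i\beta_i\min(\beta_i,u)\Big].$$

Since $u\le\rho$ and $\beta_i\le\rho$, we have $\min(\beta_i,u)\ge\beta_iu/\rho$ and $\sigma^2\ge\sigma^2u/\rho$. So the last bracket is at least $uB/\rho$. Also $B\le H^2$. Therefore

$$\partial_kF\le-\frac{w_ku}{2\rho H}.$$

Raise the coordinates from $b_k$ to $\bar b_k$ one at a time. This gives $F(\mathbf b)\ge F(\bar{\mathbf b})+\frac u{2\rho H}\sum_kw_k(\bar b_k-b_k)$, and (6) follows from $D_i\ge F_i$. ∎

### 5.2. Proof of Lemma 2

Put $u_i=\|\mathbf v_i\|$. The variables $\rho$ and $H$ are symmetric functions of $\mathbf v_0,\dots,\mathbf v_s$. Every term below is at most a constant times $1+\rho^2$ in absolute value, so all expectations are finite.

*Step 1: reduction to one vector.* For $1\le i\le s$, exchanging $\mathbf v_0$ and $\mathbf v_i$ turns $N_i$ into

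$$\tilde N_i=\Big(\sigma^2u_0^2+w_iu_0^4+\sum_{k\ge1,\,k\ne i}w_k\langle\mathbf v_0,\mathbf v_k\rangle^2\Big)^{1/2}.$$

Hence $\mathbb EN_i=\mathbb E\tilde N_i$.

Suppose that $u_0>0$, and apply Lemma 1 with

$$u=u_0,\qquad b_k=\langle\mathbf v_0,\mathbf v_k\rangle^2/u_0^2,\qquad \bar b_k=u_k^2.$$

The Cauchy–Schwarz inequality gives $b_k\le\bar b_k$, and $\tilde N_i-N_0=u_0D_i(\mathbf b)$. Multiplying (6) by $u_0$ yields

$$\sum_{i=1}^s(\tilde N_i-N_0)\ \ge\ \sum_{i=1}^s\varphi_i(u_0,u_i)+\frac1{2\rho H}\sum_{i=1}^sw_i\big(u_0^2u_i^2-\langle\mathbf v_0,\mathbf v_i\rangle^2\big).\tag{12}$$

Here, with $Q_i=\sigma^2+\sum_{k\ge1,\,k\ne i}w_ku_k^2$,

$$\varphi_i(u,t)=\begin{cases}u\big(\sqrt{Q_i+w_iu^2}-\sqrt{Q_i+w_it^2}\big),&t\le u,\\[2pt]-\,w_i\,ut(t-u)/\sqrt{Q_i+w_it^2},&t>u.\end{cases}$$

If $u_0=0$, both sides of (12) vanish. So (12) always holds.

*Step 2: symmetrization.* For $0\le t<u\le\rho$,

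$$\varphi_i(u,t)+\varphi_i(t,u)\ \ge\ \frac{w_iu(u^2-t^2)}{2\sqrt{Q_i+w_iu^2}}-\frac{w_iut(u-t)}{\sqrt{Q_i+w_iu^2}}=\frac{w_iu(u-t)^2}{2\sqrt{Q_i+w_iu^2}}.$$

We have $Q_i+w_iu^2\le H^2$ and $(u^2-t^2)^2\le4\rho\,u(u-t)^2$. Therefore

$$\varphi_i(u,t)+\varphi_i(t,u)\ \ge\ \frac{w_i(u^2-t^2)^2}{8\rho H}.$$

This inequality is symmetric in $u$ and $t$, and it is trivial for $u=t$. Exchanging $\mathbf v_0$ and $\mathbf v_i$ leaves $Q_i$, $\rho$ and $H$ unchanged. Hence

$$\mathbb E\,\varphi_i(u_0,u_i)\ \ge\ w_i\,\mathbb E\,\frac{(u_0^2-u_i^2)^2}{16\rho H}.\tag{13}$$

*Step 3: conclusion.* We have

$$\|\mathbf v_0\mathbf v_0'-\mathbf v_i\mathbf v_i'\|_F^2=(u_0^2-u_i^2)^2+2\big(u_0^2u_i^2-\langle\mathbf v_0,\mathbf v_i\rangle^2\big),$$

and both terms are nonnegative. Take expectations in (12) and use (13). The left side of (7) is then at least

$$\frac1{16}\sum_{i=1}^sw_i\,\mathbb E\,\frac{\|\mathbf v_0\mathbf v_0'-\mathbf v_i\mathbf v_i'\|_F^2}{\rho H}.$$

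By exchangeability, the expectation does not depend on $i$. This proves (7). ∎

### 5.3. Proof of Lemma 3

Drop the index $\ell$. Permuting the columns indexed by $S\cup\{j\}$ does not change $\mathcal P^\perp_\Lambda$. So the vectors $\mathbf v_i$, $i\in S\cup\{j\}$, are exchangeable. Relabel $j$ as $0$ and $S$ as $\{1,\dots,s\}$.

By (3), given $\mathbf A$, the variable $\mathbf z^\Lambda(i)$ is centered Gaussian with standard deviation $N_i$. Thus

$$s\,\mathbb EX^{\Lambda,j}=\sqrt{2/\pi}\,\sum_{i=1}^s(\mathbb EN_i-\mathbb EN_0).$$

Let $\mathcal Q$ project out the $K-1$ columns indexed by $\Gamma\setminus\{1\}$. These include the columns indexed by $\Lambda$, so

$$\|\mathbf v_0\mathbf v_0'-\mathbf v_1\mathbf v_1'\|_F\ \ge\ \|\mathcal Q(\mathbf v_0\mathbf v_0'-\mathbf v_1\mathbf v_1')\mathcal Q\|_F=\|\mathcal Q(\mathbf a_0\mathbf a_0'-\mathbf a_1\mathbf a_1')\mathcal Q\|_F .$$

The mean square of the last expression is $\Delta(\mathbf A)$. If $\Delta(\mathbf A)>0$, the right side of (7) is therefore positive. If the columns have norm at most one, then $\rho H\le\sqrt{W+\sigma^2}$, and (8) follows because $\sqrt{2/\pi}/16>1/21$. ∎

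### 5.4. Proof of Lemma 4

(a) If the rank exceeds $K$, the first $K+1$ columns are linearly independent with positive probability. Then $\mathcal P^\perp\mathbf a_K\ne\pm\mathcal P^\perp\mathbf a_{K+1}$, so $\Delta>0$.

Now let the rank be $K$. Using an orthonormal basis of the column space, we may take $m=K$. For $|\Lambda|=K-1$ and $i\notin\Lambda$, the number $|\det\boldsymbol\Phi_{\Lambda\cup\{i\}}|$ is the $(K-1)$-dimensional volume spanned by $\boldsymbol\Phi_\Lambda$, times the norm of the $i$th column after $\boldsymbol\Phi_\Lambda$ is projected out.

Suppose that $\Delta=0$. Then two maximal minors that differ in one column have equal modulus. Hence all maximal minors have the same modulus $d$, and $d>0$ since the rank is $K$. Fix $K-2$ columns and four others, and let $[pq]$ be the determinant of the fixed columns followed by the $p$th and $q$th of the four. The Plücker relation

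$$[12][34]-[13][24]+[14][23]=0$$

then reads $\pm d^2\pm d^2\pm d^2=0$, which is impossible.

(b) Choose linearly independent points $\mathbf p_1,\dots,\mathbf p_K$ in the support of the law. The integrand in (5) is continuous and positive at $(\mathbf a_1,\dots,\mathbf a_{K+1})=(\mathbf p_1,\dots,\mathbf p_K,\mathbf p_1)$. Every neighborhood of this point has positive probability.

(c) Condition on the first $K-1$ columns. Put $d=\operatorname{rank}\mathcal P^\perp\ge m-K+1$ and $\mathbf M_i=\mathcal P^\perp\mathbf a_i\mathbf a_i'\mathcal P^\perp$. Note that $\|\mathbf M_i\|_F=\operatorname{tr}\mathbf M_i$.

In the i.i.d. case, $\mathbb E\mathbf M_K=\mathcal P^\perp/m$. By Jensen's inequality,

$$\mathbb E\|\mathbf M_K-\mathbf M_{K+1}\|_F^2=2\,\mathbb E(\operatorname{tr}\mathbf M_K)^2-2d/m^2\ \ge\ 2d(d-1)/m^2 .$$

In the frame case, the remaining $N=n-K+1$ columns satisfy $\sum_i\mathbf M_i=(n/m)\mathcal P^\perp$. The average of $\|\mathbf M_i-\mathbf M_j\|_F^2$ over pairs $i\ne j$ is

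$$\frac{2}{N(N-1)}\Big[N\sum_i(\operatorname{tr}\mathbf M_i)^2-\Big\|\sum_i\mathbf M_i\Big\|_F^2\Big]\ \ge\ \frac{2(n/m)^2(d^2-d)}{N(N-1)}\ \ge\ \frac{2d(d-1)}{m^2}.\qquad∎$$

### 5.5. Proof of Theorem 1

(i) For fixed $\Lambda$ and $j$, the variables $X_\ell^{\Lambda,j}$ are i.i.d. and integrable. Lemma 3, applied conditionally on the variances, shows that their mean is positive. There are finitely many pairs $(\Lambda,j)$. By the law of large numbers, (4) holds with probability tending to one.

(ii) By exchangeability, almost surely $\mathcal P^\perp_{\ell,\Lambda}\mathbf a_{\ell,i}=\pm\mathcal P^\perp_{\ell,\Lambda}\mathbf a_{\ell,j}$ for all $\ell$, all $\Lambda$ of size $K-1$ and all $i,j\notin\Lambda$. Suppose that the first $K-1$ iterations select distinct elements of $\Gamma$, as success requires. In the last iteration, the other $n-K+1$ indices all have the same score. So the correct one is chosen with probability at most $1/(n-K+1)$. ∎

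### 5.6. Proof of Theorem 2

(i) We use Hoeffding's inequality for sub-Gaussian variables [13, Section 2.6]. If $X_1,\dots,X_L$ are independent with sub-Gaussian norms at most $M$, then

$$\mathbb P\Big(\Big|\sum_\ell(X_\ell-\mathbb EX_\ell)\Big|\ge t\Big)\le2\exp\big(-ct^2/(LM^2)\big).$$

Fix $\Lambda$ and $j$, and put $W=\sum_{i\in S}w_i\ge sw$. Then $W\le W_\ell\le RW$. The function $t\mapsto t/\sqrt{t+\sigma^2}$ is increasing, so (8) gives

$$\sum_\ell\mathbb EX_\ell^{\Lambda,j}\ \ge\ \frac{LW\bar\Delta}{21\,s\sqrt{W+\sigma^2}}.$$

Given $\mathbf A_\ell$, each $\mathbf z_\ell^\Lambda(i)$ is centered Gaussian with variance at most $R(W+\sigma^2)$. By the triangle inequality, $X_\ell^{\Lambda,j}$ has sub-Gaussian norm at most $C\sqrt{R(W+\sigma^2)}$. Since $s(W+\sigma^2)/W\le K+\sigma^2/w$, we obtain

$$\mathbb P\Big(\sum_\ell X_\ell^{\Lambda,j}\le0\Big)\le2\exp\Big(-\frac{cL\bar\Delta^2}{R(K+\sigma^2/w)^2}\Big).$$

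There are at most $2^Kn$ pairs $(\Lambda,j)$. Under (9), a union bound shows that (4) holds with probability at least $1-\eta$.

(ii) Fix a set $\Lambda$ of size $K-1$ and a number $t\ge w$. For each of the $N=n-K+1$ indices $i\notin\Lambda$, consider the support $\Lambda\cup\{i\}$, with variance $t$ on $\Lambda$ and variance $w$ at $i$. Let $\mathbb P_i$ be the resulting law of all matrices and observations.

The decoder identifies each of these $N$ hypotheses with probability at least $1/2$. By Fano's inequality [14], the Kullback–Leibler divergences satisfy

$$\max_{i,j}D(\mathbb P_i\|\mathbb P_j)\ \ge\ \tfrac12\log N-\log2\ \ge\ \tfrac14\log N.\tag{14}$$

Consider one sensor and condition on its matrix. Multiply the observation by $\mathbf T=(\sigma^2\mathbf I+t\mathbf A_\Lambda\mathbf A_\Lambda')^{-1/2}$. Under hypothesis $i$, the result is centered Gaussian with covariance $\boldsymbol\Sigma_i=\mathbf I+w\,\mathbf g_i\mathbf g_i'$, where $\mathbf g_i=\mathbf T\mathbf a_i$.

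Put $\mathbf E=\boldsymbol\Sigma_i-\boldsymbol\Sigma_j$. The sum of the two conditional divergences between hypotheses $i$ and $j$ is

$$\tfrac12\operatorname{tr}\big(\boldsymbol\Sigma_j^{-1}\mathbf E\,\boldsymbol\Sigma_i^{-1}\mathbf E\big)\le\tfrac12\|\mathbf E\|_F^2 .$$

By exchangeability, the two divergences have the same expectation. Summing over the sensors gives

$$D(\mathbb P_i\|\mathbb P_j)\le\frac{w^2}4\sum_\ell\mathbb E\,\|\mathbf g_{\ell,i}\mathbf g_{\ell,i}'-\mathbf g_{\ell,j}\mathbf g_{\ell,j}'\|_F^2.\tag{15}$$

We have $\|\mathbf g_{\ell,i}\|\le1/\sigma$, and $\mathbf g_{\ell,i}\to\sigma^{-1}\mathcal P^\perp_{\ell,\Lambda}\mathbf a_{\ell,i}$ as $t\to\infty$. By bounded convergence, the right side of (15) tends to $\frac14(w/\sigma^2)^2L\bar\Delta$. With (14), this proves (10). ∎

For $t=w=1$, the right side of (15) is at most $L/(2\sigma^4)$. So even with unit variances, every decoder needs $L\ge\frac12\sigma^4\log(n-K+1)$ when $n-K+1\ge16$. This is the bound used in Remark 3.

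### 5.7. Proof of Theorem 3

Put $p=2\kappa/m$, so that $pV\le10^{-4}$ by (11). Given the positions of at most $K$ columns of $\mathbf A_\ell$, any other column $\mathbf a_{\ell,j}$ is uniform among at least $n/2$ columns of $\boldsymbol\Phi_\ell$. Hence

$$\mathbb E\big[\mathbf a_{\ell,j}\mathbf a_{\ell,j}'\,\big|\,\text{those positions}\big]\preceq\frac2n\boldsymbol\Phi_\ell\boldsymbol\Phi_\ell'\preceq p\,\mathbf I.\tag{16}$$

Write $f(z)=\min(|z|,1)$. We show that, with high probability, some correct index always has a score above $L/24$, and no incorrect index reaches this value during the run.

*Step 1: correct indices.* For $i\in\Gamma$, let $d_{\ell,i}$ be the squared distance from $\mathbf a_{\ell,i}$ to the span of the other columns indexed by $\Gamma$. By (16), $\mathbb E(1-d_{\ell,i})\le pK$. Hence $\mathbb P(d_{\ell,i}<1/2)\le1/4$.

By Hoeffding's inequality for bounded variables, the following holds outside an event of probability $Ke^{-L/8}$: every $i\in\Gamma$ has $d_{\ell,i}\ge1/2$ for at least $L/2$ sensors. Condition on matrices with this property.

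Fix $\Lambda\subsetneq\Gamma$, and put $T_\ell=\{i\in S:d_{\ell,i}\ge1/2\}$. Then $\sum_\ell|T_\ell|\ge sL/2$. For $T\subseteq T_\ell$, let $\mathbf G_T$ be the Gram matrix of the vectors $\mathbf v_{\ell,i}$, $i\in T$. Gram–Schmidt orthogonalization gives

$$\det\mathbf G_T\ge\prod_{i\in T}d_{\ell,i}\ge2^{-|T|}.$$

By (3), the vector $(\mathbf z_\ell^\Lambda(i))_{i\in T}$ equals $\mathbf G_T(\mathbf x_\ell(i))_{i\in T}$ plus an independent vector. Its density is therefore at most $(2\pi)^{-|T|/2}2^{|T|}=(2/\pi)^{|T|/2}$. It follows that

$$\mathbb E\prod_{i\in T}e^{-12|\mathbf z_\ell^\Lambda(i)|}\le\Big(\tfrac16\sqrt{2/\pi}\Big)^{|T|}.$$

Use $e^{-12f(z)}\le e^{-12}+e^{-12|z|}$ and expand the product over $T_\ell$. This gives

$$\mathbb E\exp\Big(-12\sum_{i\in T_\ell}f(\mathbf z_\ell^\Lambda(i))\Big)\le\Big(e^{-12}+\tfrac16\sqrt{2/\pi}\Big)^{|T_\ell|}\le e^{-2|T_\ell|}.$$

The sensors are independent, so Markov's inequality yields

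$$\mathbb P\Big(\sum_{i\in S}\sum_\ell f(\mathbf z_\ell^\Lambda(i))\le\frac{sL}{24}\Big)\le e^{sL/2}e^{-sL}=e^{-sL/2}.$$

There are at most $K^s$ sets $S$ of size $s$, and $Ke^{-L/2}\le1/2$ when $C$ is large. So, outside a further event of probability $2Ke^{-L/2}$, every $\Lambda\subsetneq\Gamma$ leaves an index in $S$ whose clipped score exceeds $L/24$. Its unclipped score is at least as large.

*Step 2: incorrect indices.* We now drop the conditioning of Step 1. Realize the tie-breaking by an independent random priority order at each iteration. As in [12], define an oracle run that uses the same scores and priorities but selects only from $\Gamma\setminus\Lambda^{k-1}$.

Let $\mathcal F$ be generated by the positions of the columns indexed by $\Gamma$, the signals, the noise and the priorities. The oracle run is $\mathcal F$-measurable. Fix an iteration, with oracle residuals $\mathbf r_\ell$, and fix $j\notin\Gamma$. Put

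$$\xi_\ell=|\langle\mathbf a_{\ell,j},\mathbf r_\ell\rangle|,\qquad t_\ell=\|\mathbf y_\ell\|\ge\|\mathbf r_\ell\|.$$

Given $\mathcal F$, the $\xi_\ell$ are independent and satisfy $\xi_\ell\le t_\ell$. By (16), $\mathbb E[\xi_\ell^2\mid\mathcal F]\le pt_\ell^2$. The function $(e^x-1-x)/x^2$ is increasing, so for $\theta=1/\sqrt V$,

$$\mathbb E[e^{\theta\xi_\ell}\mid\mathcal F]\le1+\theta\sqrt p\,t_\ell+p\,e^{\theta t_\ell}.\tag{17}$$

The right side does not depend on the oracle run, and it is independent across sensors.

Given $\mathbf A_\ell$, the vector $\mathbf y_\ell$ is centered Gaussian with mean square norm $V$. So $t_\ell^2/V$ is a convex combination of $\chi^2_1$ variables. Jensen's inequality gives $\mathbb Et_\ell\le\sqrt V$ and $\mathbb Ee^{t_\ell^2/(4V)}\le\sqrt2$. Since $\theta t_\ell\le1+t_\ell^2/(4V)$, we get $\mathbb Ee^{\theta t_\ell}<4$. Multiplying (17) over $\ell$ and taking expectations yields

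$$\mathbb E\exp\Big(\theta\sum_\ell\xi_\ell\Big)\le(1+\sqrt p+4p)^L\le e^{0.011\,\theta L}.$$

Consequently,

$$\mathbb P\Big(\sum_\ell\xi_\ell\ge L/24\Big)\le e^{-0.03L/\sqrt V}.\tag{18}$$

For the clipped rule, use $e^{f(\xi)}\le1+2\xi$ and $\mathbb E[\xi_\ell\mid\mathcal F]\le\sqrt p\,t_\ell$. In the same way,

$$\mathbb P\Big(\sum_\ell f(\xi_\ell)\ge L/24\Big)\le e^{-L/24}\big(1+2\sqrt{pV}\big)^L\le e^{-0.02L}.\tag{19}$$

*Step 3: conclusion.* Take a union bound over the $K$ iterations and the incorrect indices. Outside the exceptional events, each oracle choice has a score above $L/24$, and every incorrect index has a score below $L/24$. By induction, the actual run coincides with the oracle run and returns $\Gamma$.

The failure probability is at most $Ke^{-L/8}+2Ke^{-L/2}$, plus $Kn$ times the bound in (18) or (19). This is at most $\eta$ under the stated conditions on $L$. ∎

## References

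[1] J.A. Tropp, A.C. Gilbert, M.J. Strauss, Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit, Signal Process. 86 (3) (2006) 572–588.

[2] J. Chen, X. Huo, Theoretical results on sparse representations of multiple-measurement vectors, IEEE Trans. Signal Process. 54 (12) (2006) 4634–4643.

[3] R. Gribonval, H. Rauhut, K. Schnass, P. Vandergheynst, Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms, J. Fourier Anal. Appl. 14 (5) (2008) 655–687.

[4] M.E. Davies, Y.C. Eldar, Rank awareness in joint sparse recovery, IEEE Trans. Inf. Theory 58 (2) (2012) 1135–1146.

[5] K. Lee, Y. Bresler, M. Junge, Subspace methods for joint sparse recovery, IEEE Trans. Inf. Theory 58 (6) (2012) 3613–3641.

[6] D. Baron, M.F. Duarte, M.B. Wakin, S. Sarvotham, R.G. Baraniuk, Distributed compressive sensing, arXiv:0901.3403, 2009.

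[7] S. Park, N.Y. Yu, H.-N. Lee, An information-theoretic study for joint sparsity pattern recovery with different sensing matrices, IEEE Trans. Inf. Theory 63 (9) (2017) 5559–5571.

[8] L. Ramesh, C.R. Murthy, H. Tyagi, Phase transitions for support recovery from Gaussian linear measurements, arXiv:2102.00235, 2021.

[9] W. Xu et al., Perturbation analysis of simultaneous orthogonal matching pursuit, Signal Process. 116 (2015) 91–100.

[10] H. Li, Y. Ma, Y. Fu, An improved RIP-based performance guarantee for sparse signal recovery via simultaneous orthogonal matching pursuit, Signal Process. 144 (2018) 29–35.

[11] R. Heckel, H. Bölcskei, Joint sparsity with different measurement matrices, arXiv:1210.2272, 2012.

[12] J.A. Tropp, A.C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inf. Theory 53 (12) (2007) 4655–4666.

[13] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

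[14] T.M. Cover, J.A. Thomas, Elements of Information Theory, second ed., Wiley, 2006.
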